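# Quasi-Newton Langevin Preconditioning: Sampling Centred Log-Concave Targets with Õ(D^{4/3}) Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Quasi-Newton samplers try to remove ill-conditioning by learning a dense metric from gradient differences. We show that this is possible for targets that are far from Gaussian, with a subquadratic number of gradient evaluations. We consider strongly convex potentials on $\mathbb R^D$ with Lipschitz gradient and Hessian, and all regularity constants enter our bounds only through logarithms. Given a point within Mahalanobis distance $1/10$ of the mean, we draw a sample to total variation error $\varepsilon$ with $\tilde O(D^{4/3})$ expected evaluations of the potential and its gradient. This covers every even potential in the class, and needs neither a warm start nor a preconditioner. Without such a point, the same bound holds for each new sample once polylogarithmically many independent samples are supplied. The metric is built from the Jacobian of a proximal Langevin path, which we recover from secant updates and low-rank corrections. Our bounds count queries to an exact oracle, not arithmetic or memory.

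## 1. Introduction

Gradient-based Markov Chain Monte Carlo (MCMC) slows down when the target has very different scales in different directions. Riemannian methods respond with a metric computed from second derivatives (Girolami & Calderhead, 2011). Zhang & Sutton (2011) and Şimşekli et al. (2016) proposed to assemble the metric from gradient differences instead. The experiments in the latter paper suggest that little is lost in this way, but its analysis concerns long-run consistency and gives no advantage over an unpreconditioned chain. This leaves a basic question: how many gradients does it take to learn a metric that removes the condition number $\kappa$?

For a Gaussian, $D$ gradient differences determine the Hessian. Order $D$ queries are also necessary when $\kappa$ is large, up to logarithms, even for centred Gaussians (Chewi et al., 2023). For a general log-concave target, the Hessian at a typical point may say almost nothing about the global shape.

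The available guarantees are of two kinds. Those of the first kind depend on good conditioning. Examples are $\tilde O(\sqrt\kappa D^{1/4})$ gradients from a warm start (Chen et al., 2026) and $D^{o(1)}$ gradients for $\kappa=2$ (OpenAI, 2026). Those of the second kind depend on $\kappa$ logarithmically and proceed by isotropic rounding (Jia et al., 2026; Liu et al., 2026; see also Kook & Vempala, 2025). The cost of learning a preconditioner is also studied by Hird et al. (2026). A sample covariance needs at least $D$ samples, so this route is quadratic at a price of $D$ gradients per sample. We know of no published subquadratic bound that is polylogarithmic in $\kappa$, even for even potentials.

Here we obtain the exponent $4/3$ for approximately centred targets. The metric is learned from polylogarithmically many samples, by differentiating short Langevin paths started near them. The saving has three sources:

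1. A proximal step costs an *effective* dimension in gradients, and an entropy inequality shows that this dimension is small along the path.
2. The Jacobians for two successive step sizes differ by a matrix of approximately low rank.
3. The metric may underestimate some variances by a factor $D^{2/3}$, because a ballistic sampler pays only the square root of this factor.

We use full gradients and dense matrices. Subsampling and limited memory, two further concerns of Şimşekli et al., are outside our scope.

## 2. Preliminaries

The target is $\pi\propto e^{-U}$ on $\mathbb R^D$, with mean $m$ and covariance $\Sigma$.

**Assumption A.** For a known $\kappa\ge2$, we have $I\preceq\nabla^2U\preceq\kappa I$, and $\nabla^2U$ is $\kappa$-Lipschitz.

A query returns $(U(\theta),\nabla U(\theta))$. Computation between queries is exact and free. We fix $\varepsilon\in(0,1/2)$ and put $\ell=\log(D\kappa/\varepsilon)$. The symbol $\tilde O$ hides a fixed power of $\ell$, "poly" is a fixed power of $D\kappa/\varepsilon$, and $C$ denotes absolute constants. We write $g$ for a standard Gaussian vector, $h$ for differential entropy and $W_2$ for Wasserstein distance. To *work in the coordinates of $H$* is to use $x=H^{-1/2}\theta$.

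### 2.1 Proximal Langevin Dynamics

For smooth convex $F$ and $\eta>0$, let
$$F_\eta(w)=\min_x\Big\{F(x)+\frac{|x-w|^2}{2\eta}\Big\},$$
with minimiser $P(w)$. Then $\nabla P=(I+\eta\nabla^2F(P))^{-1}$. We call
$$k(w)=\operatorname{tr}(I-\nabla P(w))=\eta\operatorname{tr}\nabla^2F_\eta(w)$$
the *effective dimension* at $w$. One proximal Langevin step is
$$w=x+\sqrt{2\eta}\,g,\qquad x^+=P(w).\tag{1}$$

### 2.2 The Symmetric Rank-One Update

We apply $\nabla P$ to vectors by means of the SR1 update (Nocedal & Wright, 2006). Each Hessian-vector product is a gradient difference.

**Proposition 1.** Let $A\succeq I$. Any $N$ systems $Ax=b$, presented one at a time, can be solved to relative accuracy $1/\mathrm{poly}$ with $\log_2\det A+O(N\ell)$ products by $A$.

*Proof.* Maintain $I\preceq M\preceq A$ across the systems, starting from $M=I$. Given a residual $r$, put $s=M^{-1}r$ and $v=(A-M)s$.

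If $s^\top v\ge s^\top Ms$, replace $M$ by $M+vv^\top/s^\top v$. By Cauchy–Schwarz this preserves $M\preceq A$ and at least doubles $\det M$.

Otherwise perform an exact line search along $s$. The error $r^\top A^{-1}r$ falls by $(r^\top s)^2/s^\top As\ge\frac12r^\top M^{-1}r\ge\frac12r^\top A^{-1}r$. ∎

### 2.3 Log-Concave Measures

Let $X$ have a log-concave density proportional to $e^{-f}$ on $\mathbb R^d$, $d\le D$, with covariance $\Gamma$. We use the following facts.

- **(F1)** $\operatorname{Var}u(X)\le\psi\,\mathbb E[\nabla u^\top\Gamma\nabla u]$ with $\psi=C\ell$ (Klartag, 2023). Hence the Mahalanobis distance from $X$ to a set of mass at least $1/3$ exceeds $t$ with probability at most $Ce^{-t/(C\sqrt\psi)}$.
- **(F2)** The density is at most $C^d(\det\Gamma)^{-1/2}$ (Klartag & Lehec, 2025).
- **(F3)** $\mathbb Ef\le\min f+d$, $\operatorname{Var}f\le d$ and $\mathbb Ee^{(f-\min f)/2}\le2^d$ (Fradelizi et al., 2016).
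- **(F4)** In any dimension, a $\sigma^{-2}$-strongly log-concave law $\nu$ satisfies $\operatorname{Var}_\nu u\le\sigma^2\mathbb E_\nu|\nabla u|^2$ and $W_2^2(\rho,\nu)\le2\sigma^2\mathrm{KL}(\rho|\nu)$ (Bakry et al., 2014).
- **(F5)** If $u\ge0$ is convex and $z$ is within Mahalanobis distance $1/4$ of $\mathbb EX$, then $u(z)\le2\,\mathbb Eu(X)$.

To verify (F5), consider the convex set $\{\mathbb E[\omega X]:0\le\omega\le2,\ \mathbb E\omega=1\}$. Its support function is $v^\top\mathbb EX+\mathbb E|v^\top X-\operatorname{med}(v^\top X)|$. A log-concave density on the line is at most the reciprocal of its standard deviation (Lovász & Vempala, 2007), so the last term is at least $\frac14\sqrt{v^\top\Gamma v}$. The set therefore contains $z$, and Jensen's inequality applies.

We also use the variational inequality and its consequence for events:
$$\mathbb E_\alpha u\le\mathrm{KL}(\alpha|\beta)+\log\mathbb E_\beta e^u,\qquad \alpha(E)\log\frac1{\beta(E)}\le\mathrm{KL}(\alpha|\beta)+\log2.\tag{2}$$

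## 3. Quasi-Newton Langevin Preconditioning

### 3.1 A Direct Approach

Work in the coordinates of the current metric. Let $X\sim e^{-f}$ and $y=X+g$. Given $y$, the potential of $X$ is
$$F(x)=f(x)+\tfrac12|x-y|^2,\tag{3}$$
as in the proximal sampler (Lee et al., 2021). A Langevin path for $F$ follows $y$ in directions where the target is wide, and ignores $y$ where it is narrow. Its Jacobian with respect to $y$ thus shows where the metric should grow.

We will see that a mean squared error $K$ in the path is enough to bring all variances down to $O(K)$, and that about $(D/K)^2$ steps achieve it. A direct implementation spends $D$ gradients on each proximal problem and each Hessian, for a total of $D^3/K^2$. The method below needs only $\tilde O(D^2/K)$.

### 3.2 Multilevel Secant MCMC

The integers $n,n_0,n_1,n_2$ are all $\tilde O(1)$ and are fixed in the Supplement.

> **Algorithm 1: one update of the metric.**
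> Input: $f$, $H$, $K$ and one sample $X\sim e^{-f}$. Work in the coordinates of $H$.
> 1. Make $n_0$ independent runs. In each, draw $y=X+g$ and start (1) for the potential (3) at $y$. In phase $j=1,\dots,n$, take $2\cdot4^j$ steps with $\eta=4^{-j}$. Let $\tilde x_j$ be the average of the iterates produced in phase $j$, and let $\tilde x_0=y$.
> 2. Let $\Phi_j$ be the average of $\partial\tilde x_j/\partial y$ over the runs. Compute a low-rank approximation $M_j$ of $\Phi_j-\Phi_{j-1}$, using Proposition 1 for the products.
> 3. Put $\hat J=I+\sum_jM_j$ and return $H^{1/2}(I+\hat J\hat J^\top)H^{1/2}$.

Algorithm 1 needs samples, and sampling needs a metric. We break this circle with a Gaussian penalty that weakens as the metric grows.

> **Algorithm 2: the sampler.**
> Move the given central point to the origin. Set $K=D^{2/3}$, $\sigma^2=C\ell^3K$ and $H_0=I/\kappa$. Write $\mu_i\propto\exp(-U(\theta)-\theta^\top H_i^{-1}\theta/2\sigma^2)$.
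> 1. For $i=0,\dots,n_2-1$, draw $n_1$ independent samples of $\mu_i$ by the billiard of Section E. Starting from $H_i$, apply Algorithm 1 to the potential of $\mu_i$ once per sample. Call the result $H_{i+1}$.
> 2. Sample from $\mu_{n_2}$ and remove the penalty by rejection.

The metric is fixed while each sample is drawn, so no correction term arises.

### 3.3 Convergence Analysis

The first result needs no centring.

**Theorem 1.** Suppose Assumption A holds and $\sqrt D\le K\le D$. From $\tilde O(1)$ independent samples of $\pi$ and $\tilde O(D^2/K)$ expected queries, one can compute $H\succ0$ such that, with probability at least $1-\varepsilon$,

(a) $\|H^{-1/2}\Sigma H^{-1/2}\|_F\le200K$;

(b) $\mathbb E_\pi|H^{1/2}\nabla U|=\tilde O(D)$.

Part (a) says that $H$ is not too small, and part (b) that it is not too large. Our main result needs no samples.

**Theorem 2.** Suppose Assumption A holds and a point $\theta_0$ with $|\Sigma^{-1/2}(\theta_0-m)|\le1/10$ is given. Algorithm 2 returns a point whose law is within total variation distance $\varepsilon$ of $\pi$, using
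$$D^{4/3}\log^{O(1)}(D\kappa/\varepsilon)$$
expected queries. In particular, this holds for every even $U$ satisfying Assumption A.

**Corollary 3.** Under Assumption A, suppose that $\tilde O(1)$ independent samples of $\pi$ are given instead of $\theta_0$. Then $\tilde O(D^{4/3})$ expected queries produce a point which, jointly with these samples, is within total variation distance $\varepsilon$ of a further independent sample.

Complete proofs are in the Supplement.

## 4. Conclusion

Gradient differences can remove the condition number from the cost of sampling a smooth, centred, strongly log-concave target, within $\tilde O(D^{4/3})$ queries in total. Two questions remain. The lower bound for centred Gaussians is of order $D$, and we do not close this gap. We also do not obtain the exponent $4/3$ when neither a central point nor initial samples are available.

---

# Supplement

## A. Conventions

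"With high probability" means outside an event of probability $1/\mathrm{poly}$, with as large a fixed exponent as needed. We bound the expected cost incurred before any such failure. If that bound is $Q$, we abort after $CQ/\varepsilon$ queries. The unconditional expected cost is then $O(Q)$, and the total variation error grows by at most $\varepsilon/2$. By coupling, samples with error $1/\mathrm{poly}$ may be treated as exact.

Call $H$ **$(a,B)$-admissible** for $f\ge0$ if, for some centre $c$,
$$\mathbb E\,f(c+H^{1/2}g/a)\le B.$$
The centre is used only in the analysis. Lemma 5 will show inductively that all our metrics are admissible with deterministic bounds $1\le a=\tilde O(1)$ and $D\le B=\tilde O(D)$.

In Sections B–D, $f$ satisfies Assumption A with $2\kappa$ in place of $\kappa$, and $0\le\min f\le2D$. Also, $H\succeq I/\kappa$ is admissible. Strong convexity gives $\operatorname{tr}H\le2a^2B$. We work in the coordinates of $H$. There $\nabla^2f\preceq LI$ with $L=\mathrm{poly}$, the Hessian is poly-Lipschitz, and (F5) gives
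$$f\le2B\quad\text{on the ball of radius }1/(4a)\text{ about }c.\tag{4}$$

Put $S=CaB$ with $C$ large. Let $n$ be the least integer with $S2^{-n}\le4K$. Thus $S\sqrt\eta\ge2$ for every step size used.

## B. The Langevin Path

Write $Z(F)=\int e^{-F}$. Let $X\sim e^{-f}$ and $y=X+g$, and let $F$ be as in (3).

**Lemma 1.** For every step size used, $\mathbb E_y\log\big(Z(F_{8\eta})/Z(F)\big)\le S\sqrt\eta$.

*Proof.* We use the Gaussian shift argument familiar from the dual Sudakov inequality. The set $G$ of $z$ for which both values $f(c\pm z/a)$ are at most $4B$ is symmetric and has Gaussian mass at least $1/2$. Hence $\mathbb P(v+g\in G)\ge\frac12e^{-|v|^2/2}$ for all $v$.

Fix $s>0$ and put $t=as$. Let $x$ attain the minimum defining $f_{s^2}(w)$. If $z=(w-x)/s+g$ lies in $G$, then
$$f\Big(\frac{w+sg+tc}{1+t}\Big)=f\Big(\frac{x+t(c+z/a)}{1+t}\Big)\le f(x)+4tB.$$
Therefore
$$\mathbb E\exp\Big(-f\Big(\frac{w+sg+tc}{1+t}\Big)\Big)\ge\tfrac12e^{-f_{s^2}(w)-4tB}.$$
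Integration in $w$ gives $Z(f_{s^2})\le2e^{as(4B+D)}Z(f)$.

Next, completing the square gives, for $\tau>0$,
$$F_\tau(w)=f_{\tau/(1+\tau)}\Big(\frac{w+\tau y}{1+\tau}\Big)+\frac{|w-y|^2}{2(1+\tau)}.$$
The density of $y$ is $Z(F)/((2\pi)^{D/2}Z(f))$, so
$$\mathbb E_y\frac{Z(F_\tau)}{Z(F)}=(1+\tau)^{D/2}\,\frac{Z(f_{\tau/(1+\tau)})}{Z(f)}.$$
Take $\tau=8\eta$ and apply Jensen's inequality. ∎

**Lemma 2.** Let $b(y)=\mathbb E[X|y]$ and $b_j(y)=\mathbb E[\tilde x_j|y]$.

(a) $\mathbb E|b_j(y)-b(y)|^2\le8S2^{-j}$ for $0\le j\le n$.

(b) For $v\in[0,1]$, summing over the inputs $w$ of the proximal steps of phase $j$,
$$\sum_w\mathbb E\Big[\frac{|w-P(w)|^2}\eta+k(w+\sqrt{v\eta}\,g)\Big]\le CS2^j,$$
where $g$ is independent of $w$.

(c) $\mathbb E[F(\tilde x_n)\,|\,X]\le3(f(X)+D)$.

*Proof.* Fix $y$. For a random vector $w$, define
$$\Delta(w)=\mathbb EF_\eta(w)-h(w)+\log Z(F_{8\eta}).$$
The map $w\mapsto w'=2w-P(w)$ is a diffeomorphism whose log-Jacobian is at least $k(w)\log2$. Testing the minimum at $P(w)$ gives
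$$F_{8\eta}(w')\le F_\eta(w)-|w-P(w)|^2/4\eta.$$
Since $\mathbb EF_{8\eta}(w')-h(w')+\log Z(F_{8\eta})\ge0$, we obtain
$$\mathbb E\big[|w-P(w)|^2/\eta+k(w)\big]\le4\Delta(w).\tag{5}$$

Put $w_v=w+\sqrt{v\eta}\,g$. Its entropy increases with $v$, and $\frac d{dv}\mathbb EF_\eta(w_v)=\frac12\mathbb Ek(w_v)\le2\Delta(w_v)$. Gronwall's lemma gives
$$\Delta(w_v)\le e^2\Delta(w),\qquad v\le1.\tag{6}$$

Let $\nu\propto e^{-F}$. The Gaussian step in (1) satisfies the evolution inequality for the heat flow (Durmus et al., 2019):
$$W_2^2(w,\nu)\le W_2^2(x,\nu)+2\eta(h(w)-h(\nu)).$$
Strong convexity gives, for every $z$,
$$(1+\eta)|x^+-z|^2\le|w-z|^2+2\eta(F(z)-F_\eta(w)).\tag{7}$$
Couple $z\sim\nu$ optimally with $w$, combine the two inequalities, and average over $y$. Writing $A$ for the averaged squared distance to $\nu$, Lemma 1 yields
$$(1+\eta)A^++2\eta\,\mathbb E_y\Delta(w)\le A+2\eta S\sqrt\eta.\tag{8}$$

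Initially $A=D\le S$. Since $\Delta\ge0$ and $(1+\eta)^{-2/\eta}\le1/4$, induction shows that $A\le8S2^{-j}$ throughout phase $j$, and $A\le4S2^{-j}$ at its end. This proves (a). Summing (8) over phase $j$ gives $\sum_w\mathbb E_y\Delta(w)\le6S2^j$. Together with (5) and (6), this proves (b).

For (c), condition on $(X,y)$ and put $Q=F(X)+D$. Inequality (7) with $z=X$ gives
$$(1+\eta)\mathbb E|x^+-X|^2\le\mathbb E|x-X|^2+2\eta(Q-\mathbb EF(x^+)).$$
As $F\ge0$, we have $\mathbb E|x-X|^2\le2Q$ at all times. Summation over the last phase and convexity give $\mathbb EF(\tilde x_n)\le\frac32Q$. Finally, $\mathbb E[Q|X]=f(X)+\frac32D$. ∎

## C. The Cost of One Update

The next lemma is a Gaussian-weighted version of the centre-of-gravity method. We enlarge $L$ so that $\nabla^2F\preceq LI$ and $L\ge2$.

**Lemma 3.** Let $s_i=2^{-i}\sqrt\eta/C_1$ for $0\le i\le O(\ell)$, with $C_1$ a large constant. Put
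$$q_0=1+\frac{|w-P(w)|^2}\eta+\log(2L)\sum_i\mathbb E_g\,k(w+s_ig).$$
If $q_0\le\mathrm{poly}$, then $P(w)$ can be computed to accuracy $1/\mathrm{poly}$ with $\tilde O(q_0)$ queries, without knowing $q_0$.

*Proof.* Put $x_*=P(w)$. Let $\mathcal B\ge0$ be $\eta F$ minus its tangent plane at $x_*$. Up to an additive constant, the objective $\eta F(x)+\frac12|x-w|^2$ equals
$$e(x)=\mathcal B(x)+\tfrac12|x-x_*|^2.$$

Suppose that $q\ge q_0$, and that we hold $\hat x$ with $|\hat x-x_*|\le\rho=2^{-i}\sqrt{q\eta}$. For $i=0$ we may take $\hat x=w$. Write $s=s_i=\rho/(C_1\sqrt q)$.

Starting from $\mathbb R^D$, repeatedly query the barycentre $x_t$ of $\mathcal N(\hat x,s^2I)$ restricted to the current polyhedron, and add the constraint $\langle\nabla e(x_t),z-x_t\rangle\le0$. We claim that some $e(x_t)$ is less than $\rho^2/8$ within $N=CC_1^2q$ steps. The query with the smallest objective is then within $\rho/2$ of $x_*$.

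*A comparison law.* Write $sg=u+v$ with $u=P(w+sg)-x_*$. Then $v=\nabla\mathcal B(x_*+u)$, so $0\le\mathcal B(x_*+u)\le\langle u,v\rangle$. With $\bar k=\mathbb Ek(w+sg)$, Gaussian integration by parts gives
$$\mathbb E[\langle u,v\rangle+|v|^2]=s^2\bar k.$$
Let $\alpha$ be the law of $z=x_*+u+v/(2L)$. Smoothness gives $\mathcal B(z)\le\langle u,v\rangle+|v|^2$, so $\mathbb E\mathcal B(z)\le s^2q$.

We have $|z-x_*|\le s|g|$. The Jacobian of $sg\mapsto z$ is $\nabla P+(I-\nabla P)/(2L)$. By concavity of the logarithm, its log-determinant is at least $-k\log(2L)$. Hence
$$\mathrm{KL}(\alpha\,|\,\mathcal N(x_*,s^2I))\le\bar k\log(2L)\le q.$$
Since $|\mathbb Ez-x_*|\le s\sqrt q$, we also have $\mathrm{KL}(\alpha|\mathcal N(\hat x,s^2I))\le2C_1^2q$.

*The claim.* Suppose that all $N$ queries have $e(x_t)\ge\rho^2/8$. Consider the points $z$ with
$$\mathcal B(z)\le\rho^2/16,\qquad\langle x_t-x_*,z-x_*\rangle\le\tfrac\rho4|x_t-x_*|\quad(t\le N).$$
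Under $\alpha$, the first condition fails with probability at most $1/4$, by Markov's inequality. Under $\mathcal N(x_*,s^2I)$, the second fails with probability at most $Ne^{-C_1^2q/32}$. By (2), it fails under $\alpha$ with probability at most $1/4$. Every such $z$ survives all the cuts, because
$$\langle\nabla e(x_t),z-x_t\rangle\le\mathcal B(z)-\mathcal B(x_t)-|x_t-x_*|^2+\tfrac\rho4|x_t-x_*|\le\tfrac3{32}\rho^2-e(x_t)<0.$$

The final polyhedron thus has $\alpha$-mass at least $1/2$. By (2), its $\mathcal N(\hat x,s^2I)$-mass is at least $\frac14e^{-4C_1^2q}$. But a cut through the barycentre of a log-concave law removes at least a fraction $1/e$ of its mass (Lovász & Vempala, 2007). This contradicts the choice of $N$.

We perform $O(\ell)$ halvings and test the answer by $|\nabla e|$, which bounds its distance to $x_*$. Trying $q=1,2,4,\dots$ completes the proof. ∎

Define $J_j=\mathbb E[\partial\tilde x_j/\partial y\,|\,X]$ and $J=J_n$.

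**Lemma 4.** For $1/\delta=\tilde O(1)$, Algorithm 1 achieves $\|\hat J-J\|\le\delta$ with high probability, using $\tilde O(D^2/K)$ expected queries.

*Proof.* By Lemmas 2(b) and 3, each path costs $\tilde O(S2^n)=\tilde O(D^2/K)$ expected queries. The condition $q_0\le\mathrm{poly}$ holds with high probability by Markov's inequality.

The derivative of an iterate with respect to $y$ starts at $I$ and obeys
$$G^+=A^{-1}(G+\eta I),\qquad A=I+\eta\nabla^2F(x^+)\succeq(1+\eta)I.$$
Its norm is therefore at most one. Put $\delta'=\delta/(5n)$. By the matrix Hoeffding inequality (Tropp, 2012), $n_0=C\ell/\delta'^2$ runs give $\|\Phi_j-J_j\|\le\delta'/2$ for all $j$, with high probability.

Gaussian integration by parts gives $J_j-J_{j-1}=\mathbb E[(b_j-b_{j-1})(X+g)\,g^\top|X]$. By Bessel's inequality and Lemma 2(a),
$$\mathbb E\|J_j-J_{j-1}\|_F^2\le CS2^{-j}.\tag{9}$$
This plays the role of the variance bound in multilevel Monte Carlo (Giles, 2008).

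Let $E=\Phi_j-\Phi_{j-1}$. Maintain a matrix $V$ with orthonormal columns, initially empty. With high probability, $O(\ell)$ randomly started power iterations find a unit vector $v\perp V$ with $|Ev|\ge\frac12\|E(I-VV^\top)\|$. Append $v$ if $|Ev|\ge2\delta'$. Otherwise stop and return $M_j=EVV^\top$. Then $\|M_j-E\|\le4\delta'$, which gives the required accuracy.

Every appended vector has $|(J_j-J_{j-1})v|\ge\delta'$. By (9), their expected number is $\tilde O(S2^{-j})$. A product by $E$ or $E^\top$ requires $\tilde O(4^j)$ solves with the matrices $A$. The expected number of solves is thus $\tilde O(S2^n)$.

By Proposition 1, the only further cost is $\sum\log_2\det A$ over the steps. Since $\log\det A\le(1+\log(1+L))\,k(w)$, Lemma 2(b) bounds its expectation by $\tilde O(S2^n)$.

Numerical errors do not affect these bounds. Proximal maps are nonexpansive and the Hessian is poly-Lipschitz, so proximal errors $1/\mathrm{poly}$ change $\Phi_j$ by $1/\mathrm{poly}$. The step in a gradient difference can be taken as small as $e^{-\mathrm{poly}}$ at no cost, and all threshold tests tolerate a constant-factor error. ∎

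## D. Proof of Theorem 1

Set $n_1=C\psi^2\ell$, $n_2=C\ell^2$ and $\delta=1/(Cn_1n_2)$. We always take $B\ge C(D+\ell)$.

**Lemma 5.** With high probability, Algorithm 1 turns an $(a,B)$-admissible metric into a $\big((1+2\delta)a+C\sqrt\ell/\delta,\ B+1\big)$-admissible one.

*Proof.* We repeatedly use one consequence of convexity. If $\mathbb Ef(c_i+Y_i/a_i)\le B$ for $i=1,2$, then
$$\mathbb Ef\Big(\frac{a_1c_1+a_2c_2}{a_1+a_2}+\frac{Y_1+Y_2}{a_1+a_2}\Big)\le B.\tag{10}$$

Fix $X$. By (F3) and Lemma 2(c), $\mathbb E[F(\tilde x_n)|X]\le B$ with high probability. Put $\bar x(X)=\mathbb E[\tilde x_n|X]$. For a Brownian motion $W$, define
$$Y_t=\mathbb E[b_n(X+W_1)|W_t]=\bar x(X)+\int_0^tG_s\,dW_s,\qquad G_t=\mathbb E[\nabla b_n(X+W_1)|W_t].$$
Here $G_0=J$ and $dG_t=\sum_iN_i\,dW_{t,i}$, where
$$N_i=\frac{\mathbb E[\nabla b_n(X+W_1)\,(W_1-W_t)_i\,|\,W_t]}{1-t}.$$
Since $\|\nabla b_n\|\le1$, Bessel's inequality bounds both $\sum N_iN_i^\top$ and $\sum N_i^\top N_i$ by $2I$ for $t\le1/2$.

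Let $\tilde G_s$ be the symmetric dilation of $G_s-J$. Itô's formula shows that $e^{-\lambda^2s}\operatorname{tr}e^{\lambda\tilde G_s}$ is a supermartingale. Consequently
$$\mathbb P\Big(\sup_{s\le t}\|G_s-J\|\ge\delta\Big)\le2De^{-\delta^2/4t}.$$
Take $t=\delta^2/(C\ell)$. Let $\tau$ be the minimum of $t$ and the first time that $\|G_s-J\|=\delta$. Then
$$JW_\tau=(Y_\tau-\bar x(X))+\xi,\qquad\xi=\int_0^\tau(J-G_s)\,dW_s.$$

Jensen's inequality gives $\mathbb Ef(Y_\tau)\le B$. Adding a stochastic integral against an independent Brownian motion completes $\xi$ to an $\mathcal N(0,\delta^2tI)$ vector, as in Eldan & Lehec (2014). Hence $\mathbb Ef(c+\xi/(a\delta\sqrt t))\le B$. By (10), for some $c'$,
$$\mathbb Ef\big(c'+JW_\tau/(1+a\delta\sqrt t)\big)\le B.$$
We have $f(c')\le B$, $f(c'+v)\le2f(c')+L|v|^2$ and $\mathbb P(\tau<t)\le1/\mathrm{poly}$. Replacing $\tau$ by $t$ therefore adds at most one to the expectation.

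Thus $JJ^\top$ is admissible with scale $t^{-1/2}+\delta a$. The covariance $(\hat J-J)(\hat J-J)^\top\preceq\delta^2I$ is admissible with scale $\delta a$. Apply (10) to $g+Jg'+(\hat J-J)g'$, where $g'$ is an independent copy of $g$. ∎

After at most $n_1n_2$ updates starting from $a=1$, we therefore have $a=\tilde O(1)$ and $B=\tilde O(D)$.

**Lemma 6.** Let $\Gamma$ be the covariance of $e^{-f}$ in the coordinates of the current metric. After $n_1$ updates with independent samples, $\|\Gamma\|_F\le200K$ with high probability.

*Proof.* Decompose
$$X=\bar x(X)+\mathbb E[X-b(y)|X]+\mathbb E[b(y)-b_n(y)|X].$$
The second term has second-moment matrix at most $\mathbb E\operatorname{Cov}(X|y)\preceq I$. The third has mean squared norm at most $32K$, by Lemma 2(a). The map $\bar x$ has Jacobian $J$. Applying (F1) to the coordinates of $\Gamma^{1/2}\bar x$ gives
$$\|\Gamma\|_F^2\le3\big(\psi\,\mathbb E\operatorname{tr}(\Gamma J\Gamma J^\top)+\operatorname{tr}\Gamma+32K\|\Gamma\|\big)\le3\|\Gamma\|_F\big(\psi\,\mathbb E\|\Gamma J\|_F+33K\big).$$
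Here we used $\|J\|\le1$ and $K\ge\sqrt D$.

If $\|\Gamma\|_F>200K$, it follows that $\mathbb E\|\Gamma J\|_F\ge\|\Gamma\|_F/(6\psi)$. Since $\|\hat J\|\le2$, the squared norm after the update is at most
$$\operatorname{tr}\big(\Gamma^2(I+\hat J\hat J^\top)^{-1}\big)\le\|\Gamma\|_F^2-\tfrac15\|\Gamma\hat J\|_F^2.$$
Its expectation therefore contracts by a factor $1-1/(C\psi^2)$ while it is above the threshold. The norm never increases and starts at most at $\kappa\sqrt D$. Markov's inequality finishes the proof. ∎

For Theorem 1, take $f=U-\min U$ and $H=I/\kappa$. By (F3) and smoothness, this metric is admissible with $a=1$ and centre $m$. Lemmas 4–6 give (a) and the cost. By (4) and convexity,
$$|\nabla f(x)|\le4a\big(\langle\nabla f(x),x-c\rangle+2B\big).$$
The inner product has expectation $D$, which proves (b). ∎

## E. Sampling a Penalised Target

We run a billiard under gravity in the epigraph. Exponential lifting is used by Kook & Vempala (2025), reflected dynamics by Liu et al. (2026), and resampling of the normal velocity by Michel et al. (2020). Pairing the velocity with an optimal transport displacement to obtain entropy decay follows an idea of Lu (2026).

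**Lemma 7.** Let $f=V+|x|^2/2\sigma^2$, where $V\ge0$ is convex, $\nabla^2f\preceq LI$ and $\sqrt D\le\sigma^2\le\mathrm{poly}$. Suppose that $f(0)=\tilde O(D)$ and that $I$ is $(\tilde O(1),\tilde O(D))$-admissible. Then $e^{-f}$ can be sampled to total variation error $1/\mathrm{poly}$ with $\tilde O(D\sigma)$ expected queries.

*Proof.* Write $q=(x,z)$ and $r=\sqrt D\,z$. On $\Omega=\{f(x)\le r\}$, the law $\nu\propto e^{-r}$ has the required $x$-marginal.

One transition draws a velocity $p\sim\gamma=\mathcal N(0,I_{D+1})$ and an exponential time $\tau$ of mean $T$. Until time $\tau$ it follows $\dot q=p$, $\dot p=-\sqrt D\,e_z$. At the boundary, the outward normal component of $p$ is replaced by $-\xi$, where $\xi>0$ has density $\xi e^{-\xi^2/2}$.

This rule preserves the equilibrium flux through the boundary, so $\nu\otimes\gamma$ is invariant. The flight after a bounce lasts at least $\xi/(L|p|^2+D)$, and a bounce adds at most $\xi^2/2$ to the energy. Hence bounce times almost surely do not accumulate.

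Start from $x\sim\mathcal N(0,I/2L)$ and $r=f(x)+\mathrm{Exp}(1)$. Since $f(x)\le2f(0)+L|x|^2$, the initial density with respect to $\nu$ is at most $e^{A/2}$ for some $A=\tilde O(D)$, $A\ge C\ell$. Call a law *regular* if this density is at most $e^A$. Transitions preserve regularity.

By (F3), there is $R=\tilde O(D)$ such that every regular law has $\mathbb P(r>t)\le e^{-t/4}$ for $t\ge R$. Let $\nu_R$ be $\nu$ conditioned on $\{r\le R\}$. Note that $|q|^2\le2\sigma^2r+r^2/D$ on $\Omega$.

*Step 1: a transport inequality.* We claim that, for regular $\rho$,
$$W_2^2(\rho,\nu_R)\le T_0^2\,(\mathrm{KL}(\rho|\nu)+1),\qquad T_0=\tilde O(\sigma).\tag{11}$$
Conditioning $\rho$ on $\{r\le R\}$ moves it by at most one in $W_2$. The conditioned law has divergence at most $2\mathrm{KL}(\rho|\nu)$ from $\nu_R$. We may thus assume that $r\le R$.

Use the coordinates $(x,u/\sqrt D)$, where $u=r-|x|^2/2\sigma^2\in[0,R]$. The map back to $q$ is $\tilde O(1)$-Lipschitz. In these coordinates $\nu_R$ has density proportional to $e^{-u-|x|^2/2\sigma^2}$ on a convex set.

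By (F3) and (F4), $u$ has variance $\tilde O(D)$ under $\nu_R$. Its law is log-concave, with mean $\bar u$, so (2) gives
$$\mathbb E_\rho|u-\bar u|\le\tilde O(\sqrt D)\,(\mathrm{KL}(\rho|\nu_R)+1).$$
The law $\nu'\propto\nu_R\,e^{-(u-\bar u)^2/2D\sigma^2}$ is $\sigma^{-2}$-strongly log-concave. By (F4),
$$W_2^2(\rho,\nu')\le2\sigma^2\mathrm{KL}(\rho|\nu_R)+\frac RD\,\mathbb E_\rho|u-\bar u|.$$
Apply this also to $\rho=\nu_R$. The triangle inequality and $\sigma^2\ge\sqrt D$ give (11).

*Step 2: contraction.* Let one transition take a regular $\rho_0$ to $\rho_1$. Put $\mathcal K_i=\mathrm{KL}(\rho_i|\nu)$ and $\mathcal W_i=W_2^2(\rho_i,\nu_R)$.

Let $\nabla\varphi$ be the optimal map from $\rho_1$ to $\nu_R$. We take $\varphi$ convex on $\mathbb R^{D+1}$, with all subgradients in the compact convex support of $\nu_R$. Its almost everywhere Hessian satisfies $\rho_1=\nu_R(\nabla\varphi)\det\nabla^2\varphi$, $\rho_1$-almost everywhere (McCann, 1997). Put $\chi=|q|^2/2-\varphi$.

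First replace $\varphi$ by a mollification. At a boundary point, $q-\nabla\varphi(q)$ has a nonnegative outward component. Bounces therefore only decrease $\frac d{dt}\chi(q_t)$, which has mean zero at time $0$. For exponential $\tau$, we have $\mathbb E\int_0^\tau v_t\,dt=T\,\mathbb Ev_\tau$. Use this identity twice, and then remove the mollification by Fatou's lemma:
$$\frac{\mathbb E\chi(q_\tau)-\mathbb E\chi(q_0)}{T^2}\le\mathbb E\big[p^\top(I-\nabla^2\varphi)p-\sqrt D\,(z-\partial_z\varphi)\big].$$
The right side is evaluated at time $\tau$.

By Kantorovich duality, the left side is at least $(\mathcal W_1-\mathcal W_0)/2T^2$. By (2), conditionally on $q_\tau$,
$$\mathbb E[p^\top(I-\nabla^2\varphi)p\,|\,q_\tau]\le2\,\mathrm{KL}(\mathrm{law}(p_\tau|q_\tau)\,|\,\gamma)-\log\det\nabla^2\varphi.$$
Invariance and the chain rule bound the mean of this divergence by $\mathcal K_0-\mathcal K_1$. The determinant identity gives
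$$\mathbb E\big[\log\det\nabla^2\varphi+\sqrt D\,(z-\partial_z\varphi)\big]=\mathcal K_1+\log\nu(r\le R).$$
Altogether,
$$3\mathcal K_1+\frac{\mathcal W_1}{2T^2}\le2\mathcal K_0+\frac{\mathcal W_0}{2T^2}+10^{-3}.$$

Take $T=10T_0$ and $\mathcal E_i=2\mathcal K_i+\mathcal W_i/2T^2$. By (11), $\mathcal E_1\le3\mathcal K_1+\frac1{200}$, and hence $\mathcal E_1\le\frac34\mathcal E_0+\frac1{100}$. By Pinsker's inequality, $O(\ell)$ transitions bring every regular law within total variation distance $1/4$ of $\nu$.

Write the actual error as $t(\rho^+-\rho^-)$, where $t$ is the total variation distance and $\rho^\pm$ are probability laws. Both are regular while $t\ge e^{-A/2}$. Each block of $O(\ell)$ transitions then halves $t$, so $O(\ell^2)$ transitions suffice.

*Step 3: the number of bounces.* By (4), $\Omega$ contains the ball of radius $1/(4a)$ about $q_c=(c,\,2B/\sqrt D+1)$. Also, $|c|^2\le2\sigma^2B$. Each bounce lowers $\langle q-q_c,p\rangle$ by at least $\xi/(4a)$, and $\mathbb E\xi\ge1$. Between bounces its derivative is at most $|p|^2+2B+\sqrt D$. The number $N$ of bounces in a transition therefore satisfies
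$$\frac{\mathbb EN}{4a}\le T\big(\mathbb E|p_\tau|^2+2B+\sqrt D\big)+\mathbb E\big[|q_\tau-q_c|\,|p_\tau|\big].$$
Regularity and (2) give $\mathbb E|p_\tau|^2=\tilde O(D)$ and $\mathbb E|q_\tau-q_c|^2=\tilde O(D\sigma^2)$. Hence $\mathbb EN=\tilde O(D\sigma)$.

*Step 4: implementation.* With high probability, the number of flights and all positions and speeds are at most poly. Along a flight, $f(x)-r$ then has second derivative between $D$ and poly. With high probability its initial slope has absolute value at least $1/\mathrm{poly}$, so its slope at impact is also at least $1/\mathrm{poly}$.

Bisection followed by Newton's method, which converges quadratically, locates the impact to accuracy $e^{-\mathrm{poly}}$ in $O(\ell)$ queries. Each flight magnifies errors by at most poly. With high probability, no impact lies within $1/\mathrm{poly}$ of the end of a transition. The computed endpoint is thus within $e^{-\mathrm{poly}}$ of the exact one. Adding Gaussian noise of variance $1/\mathrm{poly}$ converts this into total variation error $1/\mathrm{poly}$, because $f$ is $L$-smooth. ∎

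## F. Proofs of Theorem 2 and Corollary 3

The next lemma is where centring matters. Its symmetrisation is in the spirit of Milman & Pajor (2000).

**Lemma 8.** Let $X$ be log-concave on $\mathbb R^N$, with covariance eigenvalues $v_1,\dots,v_N$. If the origin is within Mahalanobis distance $1/6$ of $\mathbb EX$, then
$$\mathbb Ee^{-|X|^2/2\sigma^2}\ge C^{-N}\prod_j\max(1,v_j/\sigma^2)^{-1/2}.$$

*Proof.* Whiten $X$ by a linear map, and let $p$ be the resulting density. By (F2), $p\le C_0^N$. The function
$$G(z)=\int p(z+w)\,p(z-w)\,e^{-|w|^2/2}\,dw$$
is log-concave by Prékopa's theorem, and $G\le C_0^N$.

Let $Y$ and $W$ be the half-sum and half-difference of two independent draws from $p$. Then $G(z)=2^{-N}p_Y(z)\,\mathbb E[e^{-|W|^2/2}|Y=z]$. Hence
$$\mathbb E\log G(Y)\ge-N\log2-h(Y)-N/4\ge-3N.$$
Since $\operatorname{Cov}Y=I/2$ and $\sqrt2/6<1/4$, we may apply (F5) to $N\log C_0-\log G$. This gives $G(0)\ge C^{-N}$.

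The function $p(w)p(-w)$ is even and log-concave. By Anderson's inequality, for $Q\succeq I$,
$$\int p(w)p(-w)\,e^{-w^\top Qw/2}\,dw\ge(\det Q)^{-1/2}G(0).$$
Use $p(-w)\le C_0^N$ and take $Q=\operatorname{diag}(\max(1,v_j/\sigma^2))$. ∎

**Lemma 9.** Let $z$ be log-concave with identity covariance, and let $r$ be a convex quadratic with median $\bar r$. Suppose that $\|\nabla^2r\|\le\beta$ and $\mathbb E|\nabla r|^2\le\beta^2$, with $\beta\le1/(C\ell^3)$. Then $|r-\bar r|\le1$ with high probability, and $\mathbb Ee^{2\ell(\bar r-r)}\le2$.

*Proof.* Both sets $\{\pm(r-\bar r)\ge0,\ |\nabla r|\le3\beta\}$ have mass at least $1/3$. A point within distance $t$ of both satisfies
$$-3\beta t\le r-\bar r\le3\beta t+\beta t^2/2.$$
Apply the concentration bound in (F1). ∎

**Proof of Theorem 2.** Let $f_i=U-\min U+\theta^\top H_i^{-1}\theta/2\sigma^2$. The algorithms do not depend on the additive constant. By (F3) and (F5), $f_i(0)\le2D$. Thus $H_0$ is admissible for $f_0$ with $a=1$ and centre $0$.

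The metrics increase, so $f_{i+1}\le f_i$ and admissibility passes from one stage to the next. By Lemmas 4, 5 and 7, all stages together cost
$$\tilde O(D\sigma+D^2/K)=\tilde O(D^{4/3}).$$
It remains to show that the final penalty can be removed.

*A potential.* Let $\Gamma_i=\operatorname{Cov}\mu_i$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Gamma_i^{-1}\Sigma$. They are at most $2\kappa$, by (F4) and the Cramér–Rao inequality. For a large constant $\Lambda$, define
$$N_i=\#\{j:\lambda_j\ge\Lambda\},\qquad\Psi_i=\frac12\sum_{j\le N_i}\log\frac{\lambda_j}\Lambda\le\ell N_i.$$
Project both laws by the top $N_i$ generalised eigenvectors. Bound the entropy of the image of $\mu_i$ by that of a Gaussian, and the density of the image of $\pi$ by (F2). This gives
$$\mathrm{KL}(\mu_i|\pi)\ge\Psi_i+\big(\tfrac12\log\Lambda-C\big)N_i.\tag{12}$$

*One stage.* We claim that, with $C'$ independent of $\Lambda$,
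$$\mathrm{KL}(\mu_{i+1}|\pi)\le\Psi_i+C'(N_i+1).\tag{13}$$
Work in the coordinates of $H_{i+1}$, where $\|\Gamma_i\|_F\le200K$ by Lemma 6. Write $\Sigma=\sum_j\lambda_ju_ju_j^\top$ with $\sum_ju_ju_j^\top=\Gamma_i$. Let $\Pi$ be the orthogonal projection onto the span of $u_1,\dots,u_{N_i}$. Then
$$\|\Pi^\perp\Sigma\Pi^\perp\|_F\le200\Lambda K.$$
Moreover, the $j$th eigenvalue of $\Pi\Sigma\Pi$ is at most $200K\lambda_j\le\sigma^2\lambda_j/\Lambda$.

Split the penalty into $s=|\Pi x|^2/2\sigma^2$ and $r=|\Pi^\perp x|^2/2\sigma^2$. Choose the constant in $\sigma^2=C\ell^3K$ after $\Lambda$. Then Lemma 9 applies to $r$ under $\pi$, after whitening.

Condition $\pi$ on the convex set $\{r\le\bar r+1\}$. This removes mass $1/\mathrm{poly}$, so the mean and covariance change by $1/\mathrm{poly}$ in whitened coordinates. Lemma 8 applies to the $\Pi$-marginal of the conditioned law and gives
$$-\log\mathbb E_\pi e^{-s-(r-\bar r)}\le\Psi_i+C(N_i+1).$$
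Since $s\ge0$, inequality (2) and Lemma 9 now yield
$$\begin{aligned}\mathrm{KL}(\mu_{i+1}|\pi)&\le\Psi_i+C(N_i+1)+\mathbb E_{\mu_{i+1}}(\bar r-r)\\&\le\Psi_i+C(N_i+1)+\frac{\mathrm{KL}(\mu_{i+1}|\pi)+\log2}{2\ell}.\end{aligned}$$
Rearranging and using $\Psi_i\le\ell N_i$ proves (13).

*Iteration.* Choose $\Lambda$ so that the coefficient of $N_i$ in (12) is $b=2C'+1$. Put $\Theta_i=\Psi_i+bN_i$. By (12) and (13),
$$\Theta_{i+1}\le\Psi_i+C'(N_i+1).$$
If $N_i\ge1$, then $\Theta_{i+1}\le\Theta_i-N_i\le(1-\frac1{\ell+b})\Theta_i$. If $N_i=0$, then $\Theta_{i+1}<b$, so $N_{i+1}=0$. Since $\Theta_0=O(D\ell)$, we have $N_{n_2-1}=0$.

*Rejection.* In the last stage $\Pi=0$, so $r$ is the whole penalty of $\mu_{n_2}$. By Lemma 9 and Cauchy–Schwarz, $|r-\bar r|\le1$ with high probability under both $\pi$ and $\mu_{n_2}$.

Draw $X_0\sim\mu_{n_2}$. Then draw further samples $X$, accepting each with probability $\min(1,e^{r(X)-r(X_0)-2})$. When both points satisfy $|r-\bar r|\le1$, this probability is proportional to $e^{r(X)}$ and at least $e^{-4}$. With high probability a sample is accepted within $O(\ell)$ trials, and its law is within $1/\mathrm{poly}$ of $\pi$. ∎

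**Proof of Corollary 3.** Apply Theorem 1 with $K=D^{2/3}$, and work in the coordinates of the resulting $H$. Let $X'$ be an unused sample. Add the penalty $r=|x-X'|^2/2\sigma^2$ with $\sigma^2=C\ell^4K$.

In the proof of Lemma 5, the centre $c$ is a convex combination of $m$ and the points $\bar x(X)$. Lemma 2(c) gives $|\bar x(X)-X|^2\le2B$, and this distance only shrinks as $H$ grows. With high probability, all the given samples are within Mahalanobis distance $C\ell\sqrt D$ of $m$. Since $\|\Sigma\|\le200K$, we get $|c-X'|^2=\tilde O(KD)$.

The metric is therefore still admissible for the penalised potential, with $B=\tilde O(D)$. By (F3), Lemma 7 applies with $X'$ as the origin.

Under $\pi$, the mean squared gradient of $r$ in whitened coordinates is
$$\big(\|\Sigma\|_F^2+|\Sigma^{1/2}(X'-m)|^2\big)/\sigma^4.$$
Since $X'$ is independent of $H$, this is $O(\ell^2K^2/\sigma^4)$ with high probability. Lemma 9 applies, and so does the rejection step above. Conditionally on the given samples and on $H$, outside an event of probability $1/\mathrm{poly}$, the output is within $1/\mathrm{poly}$ of $\pi$. ∎
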